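\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\G{\mathcal{G}}
\def\GG{\mathbb{G}}
\def\N{\mathcal{N}}
\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\eps{\epsilon}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Size-Independent Non-Convex Optimization Over Heterogeneous Networks: An Isoperimetric Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much computation a single node must contribute when a network minimizes a partially separable non-convex function. The goal is a point at which every node is $\eps$-stationary, and the work of a node is the number of evaluations of its own function and gradient. On every infinite network of bounded degree, the work is shown to undergo a transition at an accuracy proportional to the largest Cheeger constant of a subnetwork containing the node. Above this threshold, an asynchronous algorithm with rollback keeps the work bounded over all finite subnetworks. Below it, every dimension-free algorithm, even a randomized and centralized one, needs work polynomial in the network size, with an exponent that tends to one as $\eps\to0$. Size-independent work is therefore possible at all accuracies if and only if no subnetwork has a positive Cheeger constant. This condition is strictly weaker than the growth conditions known for local dynamics.
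\end{abstract}

\section{Introduction}
Estimation and localization problems in multi-agent networks often have a partially separable form: each node owns a block of variables and a cost that depends only on the blocks of its neighborhood. The nodes may differ greatly in speed and available energy. Kumar, Jain, and Rajawat \cite{kjr}, building on \cite{hong}, developed an asynchronous alternating direction method of multipliers (ADMM) for the non-convex case, in which weak nodes may skip their gradient and proximal computations. Their analysis is asymptotic and requires each node to update in a fixed fraction of the iterations. It leaves open how much of its computation a weak node can actually avoid.

In a network of $K$ nodes, the objective varies by an amount of order $K$. The usual descent argument therefore bounds the work of a node by $O(K/\eps^2)$, which is of little use to a node with a fixed battery in a growing network. The lower bounds of \cite{carmon,sunhong,tyurin} do not decide whether the factor $K$ is necessary, since they concern a single machine or a variable shared by all nodes. Size-independent guarantees have been obtained for convex network problems through decay of correlation \cite{rebeschini}, which is unavailable without convexity.

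The closest results concern discrete dynamics. On graphs of slow growth, each node changes its state a bounded number of times under majority dynamics \cite{ginosar,tamuz} and in graphical potential games \cite{babichenko}. The proofs use an energy whose weights decay exponentially with distance, and give nothing when the graph grows faster than the weights decay. A binary tree with a long better-response path is exhibited in \cite{babichenko}, but this does not exclude a better algorithm. For majority dynamics, the growth condition is known not to be necessary, and a geometric characterization is posed as an open question in \cite{tamuz}. Local potential problems with explicitly given costs can be solved in polylogarithmically many communication rounds \cite{balliu}, but local computation is free in that model.

This work gives a geometric characterization for the optimization problem. Let $\phi_v$ be the supremum of the Cheeger constants of the subnetworks containing a node $v$. The main result is that, up to constants depending only on the maximum degree, \emph{the work of $v$ can be bounded independently of the network size exactly when $\eps$ exceeds $\phi_v$}. Three contributions lead to it. The first is an algorithm that keeps reference copies of the variables and either commits or undoes whole groups of updates. The second is a rounding lemma, which shows that a distant disturbance can reach $v$ under this algorithm only if the network contains a frequently branching tree. The third is a lower bound that turns any such tree into a hard instance for all algorithms.

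The rest of the paper proceeds as follows. Sec.~\ref{sec:form} formulates the problem. Sec.~\ref{sec:alg} presents and analyzes the algorithm, and Sec.~\ref{sec:lower} states the lower bound. Sec.~\ref{sec:main} combines them into the main theorem, and Sec.~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
\subsection{Background}
Let $\G$ be an undirected graph with $K$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. The set of nodes within distance $r$ of a node or set $P$ is denoted by $B(P,r)$, and $\N_k:=B(k,1)$. Throughout, $c$ and $C$ are positive constants that depend only on $\Delta$ and may change between occurrences. As in \cite{kjr}, the problem is
\begin{equation}\label{prob}
\min_{z_k\in\X_k}\ F(z):=\sum_{k}\big(g_k(z_{\N_k})+h_k(z_k)\big),
\end{equation}
where the blocks $z_k$ have arbitrary finite dimensions.

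\begin{assumption}\label{as}
Each $\X_k$ is convex and compact, with diameter at most $1$. On the feasible set, $\nabla g_k$ is $1$-Lipschitz and has norm at most $1$, and $h_k$ is convex and $1$-Lipschitz.
\end{assumption}

The unit constants are a normalization. For diameter $D$, smoothness constant $L$, and slopes at most $LD$, replace $\eps$ by $\eps/(LD)$ below. With $g:=\sum_kg_k$ and $\rho:=\Delta+1$, define
\begin{equation}\label{prox}
z_j^+:=\arg\min_{u\in\X_j}\ \langle\nabla_jg(z),u\rangle+h_j(u)+\frac{\rho}{2}\norm{u-z_j}^2
\end{equation}
and $\res_j(z):=\rho\|z_j^+-z_j\|$. For $\eps\in(0,1]$, a feasible point is \emph{$\eps$-stationary} if $\res_j(z)\le\eps$ at every node $j$. The consensus update of \cite{kjr} takes the form \eqref{prox} once the local copies and multipliers have settled, and this criterion corresponds to the node-wise stopping rule used there.

\subsection{Work and expansion}
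An algorithm knows $\G$, the sets $\X_k$, and the functions $h_k$. A \emph{call} at node $k$ returns $g_k$ and $\nabla g_k$ at a feasible point. The algorithm may be centralized and randomized. It must be \emph{dimension-free}, meaning that its total number of calls has a finite bound that may depend arbitrarily on $\G$ and $\eps$, but not on the block dimensions.

The \emph{work} $W_v(\G,\eps)$ is the least $N$ for which some such algorithm, on every instance satisfying Assumption~\ref{as}, makes at most $N$ calls at $v$ and returns an $\eps$-stationary point with probability at least $1/2$.

Growing networks are modeled as finite subgraphs of an infinite connected graph $\GG$ with degrees at most $\Delta$. The Cheeger constant of a subgraph $H$ is
\[
\phi(H):=\inf_S\frac{|\partial_HS|}{|S|},
\]
where $S$ ranges over the finite nonempty node sets of $H$, and $\partial_HS$ is the set of edges of $H$ leaving $S$. Define
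\begin{equation}\label{phi}
\phi_v:=\sup_{H\subseteq\GG,\ v\in H}\phi(H),\qquad \phi_*:=\sup_v\phi_v.
\end{equation}

\subsection{Examples}
\textbf{Example 1.} In cooperative localization, sensors of bounded density communicate within a fixed range, so balls in the network grow polynomially. A subgraph with a positive Cheeger constant grows exponentially. Hence $\phi_*=0$.

\textbf{Example 2.} Take an infinite ray and attach a complete binary tree of depth $i$ to its $i$-th node. This models a hierarchical network as seen from its lowest tier. It grows exponentially, so the weighted energies of \cite{ginosar,tamuz,babichenko} diverge when the weights decay slowly. However, every infinite connected subgraph has arbitrarily large finite sets that are cut off by one edge. Hence $\phi_*=0$ again.

\textbf{Example 3.} Replace each edge of the infinite $3$-regular tree by a relay path of length $\ell$. Then $\phi_v$ is of order $1/\ell$ at every node.

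\section{Asynchronous Algorithm with Rollback}\label{sec:alg}
\subsection{Steps and merges}
Fix nested node sets $A_0\subseteq A_1\subseteq\dots\subseteq A_I$. Besides the iterate $z$, the algorithm keeps feasible reference copies $a^1,\dots,a^I$. The copy $a^i$ follows $z$ on $A_{i-1}$ and never moves outside $A_i$. Its objective value can therefore fall by only $O(|A_i|)$, however large the network is. The aim is to charge every update in $A_{i-1}$ to this budget.

For node weights $\delta_j\in[0,1]$ and a node set $S$, let
\[
\delta(S):=\sum_{j\in S}\delta_j,\qquad
\cut_\delta(S):=\sum_{j\in S}\ \sum_{k\in B(j,2)\setminus S}\delta_j\delta_k .
\]
The algorithm uses the weights $\delta^i_j:=\|z_j-a^i_j\|$ and the parameter $\lambda_\eps:=\eps/(4\rho)$. Three terms are needed.
\begin{itemize}
\item A nonempty set $S\subseteq\{j\in A_i:\delta_j^i>0\}$ is \emph{loose at level $i$} if $\cut_{\delta^i}(S)\le\lambda_\eps\delta^i(S)$.
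\item A set $S$ is \emph{safe} if $z=a^l$ on $B(S,2)$ for every $l\in\{1,\dots,I\}$ with $S\subseteq A_{l-1}$.
\item To \emph{write} on $S$ is to change $z$ on $S$ and to make the same change in every $a^l$ with $S\subseteq A_{l-1}$.
\end{itemize}

\begin{algorithm}
\caption{Asynchronous Proximal Updates with Rollback}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z=a^1=\dots=a^I=z^0$ for a feasible $z^0$.
\STATE Perform the following operations, one at a time and in any order, until none is available.
\STATE \textbf{Step.} If $\res_j(z)>\eps$ and $\{j\}$ is safe, write $z_j\leftarrow z_j^+$.
\STATE \textbf{Merge.} If $S$ is safe and loose at level $i$, let $a'$ equal $z$ on $S$ and $a^i$ elsewhere.
\STATE \quad If $F(a')\le F(a^i)$, \emph{commit}: set $a^i\leftarrow a'$.
\STATE \quad Otherwise \emph{roll back}: write $z_S\leftarrow a^i_S$.
\end{algorithmic}
\end{algorithm}

Since the order of operations is arbitrary, a node may sleep for any finite time. The operations are atomic, and a merge requires coordination near $S$. Node $k$ stores its gradient at the current $z$. After one initial call, it makes one call per step in $\N_k$ and at most three calls per merge that meets $\N_k$. A loose set at level $i$, if one exists, can be found with $|A_i|$ minimum-cut computations.

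\begin{rem}
Exchanging a set of variables between two configurations is used in cluster Monte Carlo methods \cite{houdayer} and in fusion moves \cite{fusion}. Charging for the distance from a reference point goes back to Ekeland \cite{ekeland}, and comparing the gain of a set of changes with its size is central to \cite{balliu}. Here these ideas are combined with reference copies that are frozen outside nested sets, which yields bounds that do not involve $K$.
\end{rem}

\subsection{Convergence Analysis for Algorithm \ref{alg}}
Let $\Gamma:=(\Delta+1)(2\Delta^2+3)$. A \emph{tree in the network} is a rooted tree $\T$, in which each vertex has at most two children, together with a map $\pi$ from its vertices to nodes. Adjacent vertices must map to equal or adjacent nodes, and each node may be the image of at most $\Gamma$ vertices. The location of a vertex means its image under $\pi$.

A vertex with two children is a \emph{fork}. The tree is \emph{$\ell$-branching} if every downward path consisting of one-child vertices has fewer than $\ell$ vertices. A set $A\supseteq P$ is said to \emph{$\ell$-shield} $P$ if no finite $\ell$-branching tree has its root in $P$ and all its leaves outside $A$.

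The following lemma, proved in Appendix~\ref{app:tree}, identifies what must be present when no set is loose. It holds in both finite and infinite networks.

\begin{lem}\label{lem:tree}
There is $C_1\ge2$, depending only on $\Delta$, with the following property. Let $A$ be finite and $\lambda\in(0,1]$, and let the weights $\delta_j\in[0,1]$ satisfy
\begin{equation}\label{expand}
\cut_\delta(S)\ge\lambda\,\delta(S)\quad\text{for all }S\subseteq A.
\end{equation}
If $\delta_u>0$ for some $u\in B(v,2)$, then there is a finite $\lceil C_1/\lambda\rceil$-branching tree with root at $v$ and all leaves outside $A$.
\end{lem}

Benjamini and Schramm \cite{bs} proved that a graph with a positive Cheeger constant contains a tree with a positive Cheeger constant. Lemma~\ref{lem:tree} is a weighted relative of that result, with bounded overlap allowed. The weights may occupy many scales, and it is important that the branching length is nevertheless linear in $1/\lambda$. Set $\ell_\eps:=\lceil C_1/\lambda_\eps\rceil$.

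\begin{theorem}\label{thm:upper}
Suppose that $A_i$ $\ell_\eps$-shields $A_{i-1}$ for $i=1,\dots,I$. The following hold for every order of operations.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} stops after at most $CK/\eps^2$ operations, and its final iterate is $\eps$-stationary.
\item[(b)] If $\N_k\subseteq A_{l-1}$ with $1\le l\le I$, node $k$ makes at most $C|A_l|/\eps^2$ calls.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. Part (b) places no restriction on the size or shape of the network outside $A_l$.

\section{A Lower Bound for All Algorithms}\label{sec:lower}
The trees that obstruct Algorithm~\ref{alg} turn out to obstruct every algorithm. Take a finite tree in the network and declare some of its forks \emph{parallel}. The \emph{yield} of a leaf is $1$. The two children of a parallel fork are required to have equal yields, and the fork has that same yield. The yield of any other vertex is the sum of the yields of its children.

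\begin{theorem}\label{thm:lower}
There is $c_0>0$, depending only on $\Delta$, with the following property. Suppose that $\G$ has such a tree, whose root is at $v$ and has yield $M$. Suppose also that every downward path without a parallel fork has at most $\ell$ vertices. Then
\[
W_v(\G,\eps)\ge cM/\eps^2\qquad\text{for all }\eps\le c_0/\ell .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Informally, each leaf can release one unit of objective value, which pays for sending a signal over about $1/\eps$ edges. An ordinary fork uses its two subtrees one after the other. A parallel fork uses them together, which restores the strength of the signal. Each of the $M$ signals that reach the root forces $v$ through a new chain of about $1/\eps^2$ hidden coordinates.

The main difficulty is that an algorithm may query inconsistent states that no descent method would visit. The construction ensures that none of these is stationary. The hidden chain follows \cite{carmon,woodworth}. The use of slowly varying coupling strengths to force a signal along a path is related to the layered construction in \cite{balliu}.

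\section{The Threshold in Networks}\label{sec:main}
\subsection{Growing networks}
The main result follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Both theorems of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\GG$ be any infinite connected graph with degrees at most $\Delta$, let $v$ be a node, and let $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\eps\ge C\phi_v$, then $W_v(\G,\eps)$ is bounded over all finite subgraphs $\G$ containing $v$.
\item[(b)] If $\eps\ge C\phi_*$, all nodes can be protected at once. There are finite numbers $n_k$ such that, on every finite subgraph, Algorithm~\ref{alg} with suitable sets $A_i$ finds an $\eps$-stationary point with at most $n_k$ calls at each node $k$.
\item[(c)] If $\eps\le c\phi_v$, then for every $K$ some subgraph $\G$ with at most $K$ nodes satisfies
\begin{equation}\label{poly}
W_v(\G,\eps)\ge c\,\eps^{-2}(\phi_vK)^{1-C\eps/\phi_v}.
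\end{equation}
Moreover, on the subgraph induced by $B(v,R)$, the work of $v$ is at least $c\,\eps^{-2}2^{c\phi_vR}$.
\end{enumerate}
In particular, every node has size-independent work at every accuracy if and only if $\GG$ has no subgraph with a positive Cheeger constant.
\end{theorem}

As $\eps/\phi_v\to0$, the exponent of $K$ in \eqref{poly} approaches that of the trivial bound $CK/\eps^2$. Skipping updates can then save very little. In Examples~1 and~2, by contrast, every node has bounded work at every accuracy. In Example~3, the transition occurs at an accuracy of order $1/\ell$.

\subsection{Finite networks}
Let $d_v(\ell)$ be the largest $n$ for which $\G$ has an $\ell$-branching tree, rooted at $v$, with at least $n$ forks on every root-to-leaf path.

\begin{theorem}\label{thm:finite}
For every finite $\G$, every node $v$, and every $\eps\le c$, with $\ell_-=\lceil c/\eps\rceil$ and $\ell_+=\lceil C/\eps\rceil$,
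\begin{align*}
W_v(\G,\eps)&\ge c\,\eps^{-2}\max\big\{|B(v,\ell_-)|,\ 2^{d_v(\ell_-)/2}\big\},\\
W_v(\G,\eps)&\le C\eps^{-2}\,\big|B\big(v,\ell_+(d_v(\ell_+)+1)\big)\big| .
\end{align*}
\end{theorem}

Thus, over any family of finite networks with marked nodes and degrees at most $\Delta$, the work is bounded for each $\eps$ if and only if $d_v(\ell)$ is bounded for each $\ell$.

Counting the vertices just below the $n$-th forks gives $2^n\le\Gamma|B(v,n\ell)|$ for $n=d_v(\ell)$. In a planar deployment with $|B(v,r)|$ of order $\min\{r^2,K\}$, this yields $d_v(\ell)=O(\log\ell)$. The two bounds then agree up to a factor $O(\log^2(1/\eps))$.

\section{Conclusion}\label{sec:conc}
Whether a weak node can be spared the cost of a large network is decided by the expanding subnetworks that contain it. The critical accuracy has been determined on every network of bounded degree, up to constants depending on the degree. The exact order of the work above the threshold is not determined, since the bounds of Theorem~\ref{thm:finite} need not coincide. The results count function and gradient evaluations rather than messages, and the lower bound uses blocks of large dimension.

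\appendices

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}
In this proof, two distinct nodes are joined by a \emph{link}, written $j\sim k$, if their distance is at most two. Each node has at most $q:=\Delta^2$ links. Let
\[
\tau:=\lambda/(2q),\qquad H:=\{j:\delta_j\ge\tau\},\qquad U:=H\cap A .
\]
If $B(v,4)\not\subseteq A$, a short path is the required tree. Otherwise, \eqref{expand} with $S=\{u\}$ gives $\sum_{k\sim u}\delta_k\ge\lambda$. Hence there is $u'\in U$ with $u'\sim u$.

\subsection{A flow with square-root sources}
Consider only links with both ends in $H$ and at least one end in $U$, and give the link $jk$ capacity $\delta_j\delta_k$. For $S\subseteq U$, let $\kappa(S)$ be the capacity leaving $S$. Nodes outside $H$ contribute at most $q\tau\delta(S)$ to $\cut_\delta(S)$, so $\kappa(S)\ge\lambda\delta(S)/2$.

Put $\bar\delta_j:=\delta_j+\sum_{k\sim j,\,k\in H}\delta_k$. Since $\delta_j\ge\tau$ on $S$,
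\[
\sum_{j\in S}\bar\delta_j\le(q+1)\delta(S)+\frac{\kappa(S)}{\tau}\le\frac{4q+2}{\lambda}\,\kappa(S).
\]
Let $\nu:=\lambda/(q(4q+2))$. The max-flow min-cut theorem, with $H\setminus U$ as the sink, gives a flow $f_{jk}=-f_{kj}$ such that $|f_{jk}|\le\delta_j\delta_k$ and
\[
\dv f(j):=\sum_kf_{jk}=q\nu\bar\delta_j\qquad(j\in U).
\]
Since $\sqrt{|f_{jk}|}\le(\delta_j+\delta_k)/2\le\bar\delta_j/2$, this flow satisfies
\begin{equation}\label{flow}
|f|\le1,\qquad \Phi_j(f):=\dv f(j)-\nu\sum_k\sqrt{|f_{jk}|}>0
\end{equation}
for all $j\in U$. Only \eqref{flow} is used from now on.

\subsection{Rounding}
Among the flows satisfying \eqref{flow}, choose one with the fewest \emph{fractional} links, that is, links with $0<|f_{jk}|<1$. The next argument is in the style of \cite{lst}.

The Jacobian of $(\Phi_j)_{j\in U}$ with respect to the fractional links has independent columns. Otherwise, move $f$ along a nonzero kernel vector until some fractional link first reaches $0$ or $\pm1$. Along this segment each $\Phi_j$ is convex and has zero initial derivative, so it does not decrease. This contradicts the choice of $f$.

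Expanding a nonzero maximal minor now assigns to each fractional link one of its ends in $U$, called its \emph{owner}, so that no node owns two links. If $j$ owns a link, call the other end its \emph{successor} $\mathrm{s}(j)$, and let
\[
r_j:=f_{j,\mathrm{s}(j)}-\lfloor f_{j,\mathrm{s}(j)}\rfloor\in(0,1).
\]
Otherwise let $r_j:=0$. Obtain $f'$ by rounding every $f_{j,\mathrm{s}(j)}$ down, preserving antisymmetry. Then $f'$ takes values in $\{0,\pm1\}$. With $b_j:=\dv f(j)>0$,
\[
\dv f'(j)=b_j-r_j+\sum_{k:\,\mathrm{s}(k)=j}r_k\qquad(j\in U).
\]
This is an integer greater than $-1$, so it is nonnegative.

Call $j\in U$ a \emph{head} if $\dv f'(j)\ge1$ or if it has a successor outside $U$. A node without a successor is a head, because $b_j>0$. Every non-head $j\in U$ thus has a successor in $U$ and satisfies
\begin{equation}\label{carry}
r_j=b_j+\sum_{k:\,\mathrm{s}(k)=j}r_k<1 .
\end{equation}

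Each head is given a \emph{lane}, which is a simple path of links from the head to a node outside $A$, with all earlier nodes in $U$. For the heads with $\dv f'\ge1$, decomposing $f'$ into paths gives link-disjoint lanes in its support. For any other head, take the link to its successor. Every node lies on at most $2q$ lanes.

\subsection{Cells}
Suppose that $k$ and $j=\mathrm{s}(k)$ are both non-heads. The links that they own are distinct, and both meet $j$. By \eqref{flow} and \eqref{carry},
\[
r_j-r_k\ge\nu\Big(\sqrt{\min\{r_j,1-r_j\}}+\sqrt{\min\{r_k,1-r_k\}}\Big).
\]
If both remainders are at most $1/2$, then $\sqrt{r_j}-\sqrt{r_k}\ge\nu$. If both exceed $1/2$, then $\sqrt{1-r_k}-\sqrt{1-r_j}\ge\nu$. A successor path of non-heads therefore has at most $\sqrt2/\nu+2\le2/\nu$ nodes.

Following successors from any node of $U$ thus leads to a head. The \emph{cell} of a head consists of the nodes for which it is the first head reached, including itself. The cells partition $U$.

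Each cell contains at most $w:=5q/\nu$ nodes that lie on lanes. To see this, delete the head. At most $q$ subtrees remain, and $\sum b_j<1$ on each of them by \eqref{carry}. A lane node $j$ in such a subtree meets a link $e$ with $f'_e\ne0$. There are two cases.
\begin{itemize}
\item If $|f_e|\ge1/2$, then $b_j\ge\nu/2$. The subtree has at most $2/\nu$ such nodes.
\item If $|f_e|<1/2$, the owner of $e$ has remainder greater than $1/2$. The owner is $j$ or has $j$ as its successor, so $r_j>1/2$ by \eqref{carry}. Again by \eqref{carry}, all nodes of the subtree with $r_j>1/2$ lie on one successor path. There are at most $2/\nu$ of them.
\end{itemize}
The total is at most $1+4q/\nu\le w$.

\subsection{Building the tree}
Divide the nodes of each lane, apart from its last node, into consecutive segments of $n:=\lceil4qw\rceil$ nodes, with fewer than $n$ left over. Any $m$ segments cover at least $mn/(2q)\ge2mw$ nodes, so they meet at least $2m$ cells. By Hall's theorem, each segment can be assigned a distinct cell that it meets, other than the cell of $u'$.

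Start with the walk $v,u,u'$, follow successors to a head, and follow its lane. In each segment of the lane, create a fork at a node of the assigned cell. One branch continues along the lane. The other follows successors to the head of that cell and then follows its lane, which is treated recursively.

Each cell is assigned to at most one segment, and the initial cell to none. No cell is therefore entered twice in this way. The tree is finite, and its leaves are ends of lanes, which lie outside $A$. Each node is used at most $2q$ times by lanes, once by a successor path, and twice by the initial walk. Every run of one-child vertices has $O(n+1/\nu)$ vertices, which is at most $C/\lambda$.

Finally, insert a midpoint in every tree edge whose ends are at distance two in the network. The multiplicity of a node becomes at most $(\Delta+1)(2q+3)=\Gamma$, and the runs still have at most $C/\lambda$ vertices. \hfill$\blacksquare$

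\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Call $A_i\setminus A_{i-1}$ the $i$-th \emph{ring}. By induction over the operations, $a^l=z$ on $A_{l-1}$, $a^l=z^0$ outside $A_l$, and every set that is loose at level $i$ lies in the $i$-th ring.

\subsection{Effect of one operation}
Consider a step with displacement $d=z_j^+-z_j$, so that $\rho\norm d>\eps$. The optimality condition of \eqref{prox} gives
\[
\langle\nabla_jg(z),d\rangle+h_j(z_j^+)-h_j(z_j)\le-\rho\norm d^2 .
\]
Since $\nabla_jg$ is $\rho$-Lipschitz in $z_j$, the step lowers $F(z)$ by at least
\begin{equation}\label{stepgain}
\frac\rho2\norm d^2\ge\frac\eps2\norm d .
\end{equation}

For a merge on $S$ at level $i$, let $z'$ equal $a^i$ on $S$ and $z$ elsewhere. Write $z-a^i=e+e'$, with $e$ supported on $S$ and $e'$ off $S$. The parallelogram with vertices $a^i$, $a'=a^i+e$, $z$, and $z'=a^i+e'$ is feasible. Hence
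\[
g_k(z')+g_k(a')-g_k(z)-g_k(a^i)\le\norm{e_{\N_k}}\norm{e'_{\N_k}} .
\]
The corresponding terms in $h_k$ cancel, and any pair of nodes lies in at most $\rho$ neighborhoods. Summing over $k$ gives
\[
F(z')+F(a')-F(z)-F(a^i)\le\rho\cut_{\delta^i}(S)\le\frac\eps4\delta^i(S).
\]
A rollback occurs only when $F(a')>F(a^i)$, and then
\begin{equation}\label{rollcost}
F(z')\le F(z)+\frac\eps4\delta^i(S).
\end{equation}

If a safe set $S\subseteq A_{l-1}$ is written, then $F(a^l)$ and $F(z)$ change by the same amount. Indeed, the affected terms depend only on the blocks in $B(S,2)$.

\subsection{Counting operations}
For $1\le l\le I$, define
\[
\Psi_l:=F(a^l)+\frac\eps4\sum_{1\le i<l}\delta^i(A_i\setminus A_{i-1}).
\]
The operations affect $\Psi_l$ as follows.
\begin{itemize}
\item A step in $A_{l-1}$ raises the second term by at most $\eps\norm d/4$. By \eqref{stepgain}, it lowers $\Psi_l$ by at least $\eps\norm d/4\ge\eps^2/(4\rho)$.
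\item A merge at a level $i<l$ lowers the second term by $\eps\delta^i(S)/4$. A commit leaves $F(a^l)$ unchanged, and a rollback raises it by at most this amount, by \eqref{rollcost}.
\item A commit at level $l$ does not increase $F(a^l)$ and leaves the second term unchanged.
\item All other operations leave $\Psi_l$ unchanged.
\end{itemize}
Initially $\Psi_l=F(z^0)$. Changing one block changes $F$ by at most $\rho+1$, so $\Psi_l\ge F(z^0)-(\rho+1)|A_l|$ at all times. There are thus at most $4\rho(\rho+1)|A_l|/\eps^2$ steps in $A_{l-1}$.

Each merge at level $i$ reduces the number of nodes in the $i$-th ring with $\delta^i_j>0$. This number starts at zero, and only a step in that ring can increase it, by one. The merges at levels below $l$ are therefore no more numerous than the steps in $A_{l-1}$. If $\N_k\subseteq A_{l-1}$, these steps and merges are the only operations that cause calls at $k$. This proves (b).

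The same argument applied to $F(z)+\frac\eps4\sum_{i=1}^I\delta^i(A_i\setminus A_{i-1})$ bounds the total number of operations by $CK/\eps^2$.

\subsection{Stationarity at termination}
At termination, $z=a^i$ on $B(A_{i-1},2)$ for every $i$. This follows by downward induction on $i$. If it holds for all levels above $i$, every nonempty subset of the $i$-th ring is safe. No set is then loose at level $i$, so \eqref{expand} holds with $A=A_i$, $\delta=\delta^i$, and $\lambda=\lambda_\eps$. If $\delta^i$ were positive somewhere in $B(A_{i-1},2)$, Lemma~\ref{lem:tree} would contradict the shielding hypothesis.

Every singleton is consequently safe. Since no step is available, $\res_j(z)\le\eps$ for all $j$. This proves (a). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The instance has $h_k=0$. It depends on a parameter $\eta$, which will be a constant multiple of $\eps$. By the choice of $c_0$, it may be assumed that $\eta$ is smaller than any required absolute constant and that
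\begin{equation}\label{eta}
4\eta\le1/(\ell+1).
\end{equation}

Fix smooth nondecreasing functions $s$ and $\psi$ on $\mathbb R$ as follows. The function $s$ equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. The function $\psi$ is nonnegative, has derivative $2$ on $[-1,1]$, and has derivative $0$ outside $[-2,2]$.

\subsection{Registers}
A \emph{register} is a vector $R$ constrained to the Euclidean unit ball. Its \emph{activations} are $\sigma_m(R):=s(R_m)$. At most one coordinate can be as large as $3/4$, so at most one activation is nonzero. The register \emph{shows} $m$ if $\sigma_m(R)=1$.

Give each tree vertex $x$ an integer interval $[\alpha_x,\beta_x]$ whose length is its yield. The root $o$ receives $[0,M]$. A parallel fork or a one-child vertex passes its interval to its children. Any other fork gives $[\alpha_x,\mu]$ to its first child and $[\mu,\beta_x]$ to its second, for the appropriate $\mu$. The following registers are placed at the node $\pi(x)$:
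\begin{itemize}
\item an up register $U_x$, with indices $\alpha_x,\dots,\beta_x$;
\item a down register $D_x$, with indices $\alpha_x,\dots,\beta_x-1$;
\item if $x$ is a leaf, a register with one coordinate $\zeta_x$;
\item if $x=o$, a register $Y$ with coordinates $Y_{m,n}$, for $0\le m<M$ and $1\le n\le T$.
\end{itemize}
Here $T:=2\lfloor c_1/\eta^2\rfloor$ for a small absolute constant $c_1$. The register $U_x$ reports the progress of the subtree at $x$, and $D_x$ showing $m$ is an instruction to advance beyond $m$. The set $\X_k$ is the product of the at most $4\Gamma$ balls placed at $k$, or a single point if there are none.

\subsection{The objective}
Each up or down register $R$ contributes the term
\begin{align}
E_R:=\sum_m\Big[&w_R\big(p_m+\sigma_m(R)-2p_m\sigma_m(R)\big)\nonumber\\
&-\eta\,t_m(1+R_m)\Big],\label{ER}
\end{align}
where the \emph{target} $p$ and the \emph{trigger} $t$ depend on other registers. For $R=U_x$, set $t=p$ and define $p$ as follows.
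\begin{itemize}
\item If $x$ is a leaf, $p_{\alpha_x}=1-s(\zeta_x)$ and $p_{\beta_x}=s(\zeta_x)$.
\item If $x$ has one child $y$, $p_m=\sigma_m(U_y)$.
\item If $x$ is a parallel fork with children $y$ and $y'$, $p_m=(\sigma_m(U_y)+\sigma_m(U_{y'}))/2$.
\item If $x$ is any other fork, with first child $y$ and second child $y'$, then $p_m=\sigma_m(U_y)$ for $m<\mu$, and $p_m=\sigma_\mu(U_y)\sigma_m(U_{y'})$ for $m\ge\mu$.
\end{itemize}
For $R=D_y$, there are three cases.
\begin{itemize}
\item If the parent $x$ of $y$ is not a parallel fork, $p_m=t_m=\sigma_m(D_x)$.
\item If the parent $x$ is a parallel fork and $y'$ is the sibling of $y$, then $p_m=\sigma_m(U_y)$ and
\[
t_m=p_m\Big(\sigma_m(D_x)+\sum_{m'>m}\sigma_{m'}(U_{y'})\Big).
\]
\item If $y=o$, then $p_m=\sigma_m(U_o)$ and $t_m=p_m\,s(\omega_m)$, where $\omega_m:=\frac1T\sum_{n=1}^Ts(Y_{m,n}/\eta)$.
\end{itemize}
Let $e_x:=1$ if $x$ is the root or a child of a parallel fork. Otherwise let $e_x$ exceed the value at its parent by one. Then $e_x\le\ell+1$. The weights in \eqref{ER} are
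\[
w_{U_x}:=6+\frac{e_x}{\ell+1},\qquad w_{D_x}:=1-\frac{e_x-1}{\ell+1}.
\]

Each leaf $x$ also contributes
\begin{equation}\label{latch}
-C_2(\zeta_x-\tfrac12)_+^2-\eta\,\sigma_{\alpha_x}(D_x)(1+\zeta_x),
\end{equation}
where $C_2:=32\max s'+2$. The factor $\sigma_{\alpha_x}(D_x)$ is called the trigger of $\zeta_x$. Finally, the root contributes
\begin{equation}\label{lock}
\tfrac12\norm Y^2-\sum_{m<M}\sigma_m(U_o)\Lambda_m,
\end{equation}
where, with the convention $Y_{m,0}:=\eta$,
\[
\Lambda_m:=\eta^2\sum_{n=1}^Ts(Y_{m,n-1}/\eta)\,\psi(Y_{m,n}/\eta).
\]
For small $c_1$, $0\le\Lambda_m\le1$.

Assign $E_{U_x}$, the leaf term of $x$, and $E_{D_y}$ for each child $y$ of $x$ to the node $\pi(x)$. Assign $E_{D_o}$ and \eqref{lock} to $v$. Let $g_k$ be the sum of the terms assigned to $k$. It depends only on $z_{\N_k}$.

\subsection{Regularity and scaling}
Near any feasible point, all but at most one activation of each up or down register vanish identically. Each $g_k$ is therefore locally a sum of at most $C$ products, each with a bounded number of factors.

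The Hessian of $\Lambda_m$ is tridiagonal with bounded entries, and $\norm{\nabla\Lambda_m}=O(\eta\sqrt T)$. Also, $\norm{\nabla\omega_m}=O(1/(\eta\sqrt T))$ and $\norm{\nabla^2\omega_m}=O(1/(\eta^2T))$. Since $\eta^2T$ lies between $c_1$ and $2c_1$, the norm and the Lipschitz constant of $\nabla g_k$ are bounded independently of $\eta$, $\ell$, and $M$. The diameter of $\X_k$ is at most $4\sqrt\Gamma$. Rescaling the variables and the functions by constants depending only on $\Delta$ thus gives Assumption~\ref{as}.

In the rescaled problem, $\norm{\nabla_jg}\le\rho$. The optimality condition of \eqref{prox} gives, for every $u\in\X_j$,
\begin{align*}
\langle\nabla_jg,z_j-u\rangle&=\langle\nabla_jg,z_j-z_j^+\rangle+\langle\nabla_jg,z_j^+-u\rangle\\
&\le2\res_j(z).
\end{align*}
Return to the unscaled problem and set $\eta:=C\eps$ with $C$ large enough. At an $\eps$-stationary point, every register $R$ then satisfies
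\begin{equation}\label{gap}
\langle\nabla_RF,R-R'\rangle\le\eta/32\quad\text{whenever }\norm{R'}\le1 .
\end{equation}

\subsection{Stationary points}
\begin{lem}\label{lem:force}
Suppose that \eqref{gap} holds for every register.
\begin{enumerate}
\item[(a)] If an up or down register has $p_m=1$, $t_m\ge1$, and $p_{m'}=t_{m'}=0$ for all $m'\ne m$, then it shows $m$.
\item[(b)] At a leaf $x$, $s(\zeta_x)\in\{0,1\}$. If $D_x$ shows $\alpha_x$, then $s(\zeta_x)=1$.
\item[(c)] If $U_o$ shows some $m<M$, then $\omega_m=1$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) Outside $E_R$, the register $R$ appears only through its activations. The derivative of those other terms with respect to any one activation is at most $w_R$ in absolute value. This is checked case by case, using \eqref{eta}.
\begin{itemize}
\item For $U_y$ with a non-parallel parent $x$, the bound is $w_{U_x}+2\eta\le w_{U_y}$.
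\item For $U_y$ with a parallel parent $x$, the terms $E_{U_x}$, $E_{D_y}$, and $E_{D_{y'}}$ contribute at most $(7+2\eta)/2$, $1+4\eta$, and $2\eta$. The sum is less than $6$.
\item For $U_o$, the bound is $2+2\eta<6$.
\item For $D_x$ with $x$ a leaf or a parallel fork, the bound is $4\eta\le w_{D_x}$.
\item For any other $D_x$, each index is used by exactly one child $y$, and the bound is $w_{D_y}+2\eta\le w_{D_x}$.
\end{itemize}
It follows that $\partial F/\partial R_m\le-\eta$. For $m'\ne m$, the derivative $\partial F/\partial R_{m'}$ is nonnegative, and it vanishes unless $R_{m'}>0$. Taking $R'$ to be the $m$-th unit vector in \eqref{gap} gives $\eta(1-R_m)\le\eta/32$. Hence $R_m\ge7/8$.

(b) The derivative of $E_{U_x}$ with respect to $s(\zeta_x)$ is at most $16$ in absolute value. If $3/4<\zeta_x<7/8$, the choice of $C_2$ gives $\partial F/\partial\zeta_x\le-1$. If $\zeta_x\le3/4$ and $D_x$ shows $\alpha_x$, then $\partial F/\partial\zeta_x\le-\eta$. Both cases contradict \eqref{gap} with $R'=1$.

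(c) As a function of $Y$, the objective equals $\frac12\norm Y^2-V(Y)$ plus a constant, where
\[
V=\Lambda_m+\eta\,s(\omega_m)\big(1+(D_o)_m\big).
\]
All partial derivatives of $V$ are nonnegative. Moreover, $\norm{\nabla V}=O(\eta\sqrt T+1/\sqrt T)\le1/2$ when $c_1$, and then $\eta$, are small enough.

Let $d:=Y-\nabla V$. If $d\ne0$, apply \eqref{gap} with $R'=\nabla V-d/(2\norm d)$ to obtain $\norm d\le\eta/16$. In particular, $Y_{m,n}\ge-\eta/16$ for all $n$. Suppose that $Y_{m,n-1}\ge\eta$ but $Y_{m,n}<\eta$. Then $\partial V/\partial Y_{m,n}\ge2\eta$, which forces $Y_{m,n}\ge2\eta-\eta/16$, a contradiction. By induction, $Y_{m,n}\ge\eta$ for all $n$, so $\omega_m=1$.
\end{IEEEproof}

\begin{lem}\label{lem:final}
At every $\eps$-stationary point, $U_o$ shows $M$.
\end{lem}

\begin{IEEEproof}
The following claim is proved from the leaves upward: $U_x$ shows some $m$, and if $m<\beta_x$, then $D_x$ does not show $m$. For a leaf, it follows from Lemma~\ref{lem:force}(a) and (b).

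Let $x$ be an internal vertex that is not a parallel fork. The up registers of its children show values, so $U_x$ shows some $m$ by Lemma~\ref{lem:force}(a). If $m<\beta_x$, the definition of $p$ provides a child $y$ such that $U_y$ shows $m$ and $m<\beta_y$. If $D_x$ showed $m$, then $D_y$ would show $m$, contrary to the claim for $y$.

Let $x$ be a parallel fork, where $U_y$ shows $m$ and $U_{y'}$ shows $m'\ge m$. If $m'>m$, then $D_y$ has $p_m=1$ and $t_m\ge1$, and its other targets and triggers vanish. It therefore shows $m$, contrary to the claim for $y$. Thus $m'=m$, and $U_x$ shows $m$. If $m<\beta_x$ and $D_x$ showed $m$, the same contradiction would arise.

Finally, suppose that $U_o$ shows $m<M$. By Lemma~\ref{lem:force}(c) and (a), $D_o$ shows $m$, contrary to the claim.
\end{IEEEproof}

\subsection{Hiding the coordinates}
Replace each scalar coordinate $\xi$ by $\langle\theta_\xi,z_\xi\rangle$, where $z_\xi\in\mathbb R^P$ and the directions $\theta_\xi$ are independent and uniform on the unit sphere. The concatenation of the vectors $z_\xi$ of a register is constrained to the unit ball. In \eqref{lock}, $\norm Y^2$ now denotes the squared norm of the full vector, which does not involve the directions. The coordinates are orthonormal linear functionals, so the regularity bounds and Lemmas~\ref{lem:force} and~\ref{lem:final} remain valid with the same proofs.

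Let $J:=T/2$, and give each coordinate a \emph{time}:
\begin{itemize}
\item $(U_x)_m$ has time $0$ if $m=\alpha_x$, and time $mJ$ otherwise;
\item $(D_x)_m$ has time $(m+1)J$;
\item $\zeta_x$ has time $\beta_xJ$;
\item $Y_{m,n}$ has time $mJ+\min\{n,J\}$.
\end{itemize}
Call a point \emph{$i$-blind} if all its coordinates of time greater than $i$ have absolute value less than $\eta/2$. Let $g_k^{(i)}$ be obtained from $g_k$ by replacing the directions of these coordinates with zero. On the open set of $i$-blind points, for $i\ge0$,
\begin{equation}\label{blind}
g_k=g_k^{(i)}\quad(k\ne v),\qquad g_v=g_v^{(i+1)}.
\end{equation}

To verify \eqref{blind}, take a coordinate $\xi$ of time greater than $i$. The expressions $s(\xi)$, $s(\xi/\eta)$, and $(\xi-\frac12)_+$ vanish. The remaining occurrences of $\xi$ are of three kinds.
\begin{itemize}
\item The factor $1+\xi$ multiplies a trigger, and $\xi$ is not in $D_o$. By the definitions, each monomial of the trigger contains the activation of a coordinate whose time is at least that of $\xi$. The trigger therefore vanishes.
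\item The factor $1+\xi$ multiplies a trigger, and $\xi=(D_o)_m$. Every $Y_{m,n}$ with $n\ge J$ has the same time as $\xi$. Hence $\omega_m\le1/2$, and the trigger vanishes.
\item The factor $\psi(\xi/\eta)$ occurs in $g_v$, with $\xi=Y_{m,n}$. It multiplies $\sigma_m(U_o)s(Y_{m,n-1}/\eta)$, which vanishes if the time of $\xi$ exceeds $i+1$.
\end{itemize}

Consider an algorithm that makes at most $Q$ calls in total and fewer than $MJ$ calls at $v$, and fix its random seed. Run it with a modified oracle that answers a call at $k$ using $g_k^{(i)}$, where $i$ counts the calls at $v$ so far, including the current call if $k=v$.

In this run, a query or output formed after $i$ completed calls at $v$ is independent of all directions of time greater than $i$. For a fixed vector $u$ with $\norm u\le1$, the spherical cap bound \cite{ball} states that
\[
\Pr\big(|\langle\theta_\xi,u\rangle|\ge\eta/2\big)\le2e^{-P\eta^2/8}.
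\]
Take a union bound over the coordinates and the at most $Q+1$ points. For $P$ large enough, with probability at least $3/4$, each of these points is $i$-blind for its own value of $i$.

On this event, \eqref{blind} and induction show that the run coincides with the run under the true oracle. The coordinate $(U_o)_M$ has time $MJ$, so it is less than $\eta/2$ at the output. By Lemma~\ref{lem:final}, the output is not $\eps$-stationary.

Averaging over the seed yields a fixed choice of directions on which the algorithm succeeds with probability at most $1/4$. Hence $W_v(\G,\eps)\ge MJ\ge cM/\eps^2$. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:finite}}\label{app:main}
\begin{lem}\label{lem:facts}
Let $\T$ be an $\ell$-branching tree with root at $v$.
\begin{enumerate}
\item[(a)] A root-to-leaf path that ends outside $B(v,n\ell)$ contains at least $n$ forks.
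\item[(b)] Suppose that $\T$ is finite and that every root-to-leaf path contains at least $n$ forks. Let $b\ge2$ be an integer with $\eps\le c_0/(b\ell)$. Then some subgraph within $B(v,n\ell)$, with at most $\ell2^{n+1}$ nodes, has the property that every finite network $\G$ containing it satisfies $W_v(\G,\eps)\ge c\,\eps^{-2}2^{n(1-1/b)}$.
\item[(c)] If $\T$ has no leaves, its image $H$ satisfies $\phi(H)\ge1/(2\Gamma\ell)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) A root-to-leaf path with $n'$ forks has at most $(n'+1)\ell$ vertices.

(b) Cut the tree so that the children of the $n$-th fork on each path become leaves; if $n=0$, keep only the root. The result has depth at most $n\ell$ and at most $\ell2^{n+1}$ vertices. Declare the forks numbered $b,2b,\dots$ on each path to be parallel. Siblings have equal yields, and the root has yield $2^{n-\lfloor n/b\rfloor}$. A downward path without a parallel fork has at most $b\ell$ vertices, so Theorem~\ref{thm:lower} applies.

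(c) Let $S$ be a finite nonempty node set of $H$, and let $S':=\pi^{-1}(S)$. Suppose that $S'$ contains $n_2$ forks and that $e$ tree edges lead from $S'$ to children outside $S'$. The vertices of $S'$ have $|S'|+n_2$ children in total, and at most $|S'|$ of these lie in $S'$. Hence $e\ge n_2$.

Moving down from any vertex of $S'$, one reaches in fewer than $\ell$ steps a vertex of $S'$ that is a fork or has its only child outside $S'$. Therefore
\[
|S|\le|S'|\le\ell(n_2+e)\le2\ell e .
\]
The $e$ edges map into $\partial_HS$, with at most $\Gamma$ of them per edge.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Suppose that a finite set $P$ has no finite $\ell_\eps$-shield in $\GG$. Then there are $\ell_\eps$-branching trees rooted in $P$ whose leaves all lie at arbitrarily large depth. There are finitely many possible truncations at each depth, so K\"onig's lemma gives an $\ell_\eps$-branching tree rooted in $P$ that has no leaves. By Lemma~\ref{lem:facts}(c), $\phi_*\ge1/(2\Gamma\ell_\eps)\ge c\eps$. If $P=\N_v$, adding a new root at $v$ gives in the same way $\phi_v\ge1/(2\Gamma(\ell_\eps+1))\ge c\eps$.

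(a) If $\eps\ge C\phi_v$, it follows that $A_0:=\N_v$ has a finite $\ell_\eps$-shield $A_1$. Shielding persists when both sets are intersected with a subgraph. Theorem~\ref{thm:upper} with $I=1$ gives $W_v(\G,\eps)\le C|A_1|/\eps^2$ for every finite subgraph $\G$ containing $v$.

(b) If $\eps\ge C\phi_*$, every finite set has a finite $\ell_\eps$-shield. A superset of a shield is a shield, so there are finite sets $A_0\subseteq A_1\subseteq\cdots$ that exhaust $\GG$, each shielding the previous one. Intersect them with $\G$ and take $I$ large enough. Theorem~\ref{thm:upper} gives the claim with $n_k=C|A_l|/\eps^2$, where $l$ is the least index such that $A_{l-1}$ contains the neighborhood of $k$ in $\GG$.

(c) Choose a subgraph $H$ containing $v$ with $\phi(H)\ge\phi_v/2$. The indicator $\delta$ of its node set satisfies \eqref{expand} with $\lambda=\phi_v/(2\Delta)\le1$, for every finite $A$. Let $\ell:=\lceil C_1/\lambda\rceil\le C/\phi_v$. By Lemma~\ref{lem:tree} with $A=B(v,n\ell)$ and Lemma~\ref{lem:facts}(a), the tree required in Lemma~\ref{lem:facts}(b) exists for every $n$.

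Take $b:=\lfloor c_0/(\ell\eps)\rfloor$. For $\eps\le c\phi_v$, this gives $b\ge2$ and $1/b\le C\eps/\phi_v\le1/2$. If $K\ge4\ell$, choose $n$ with $\ell2^{n+1}\le K<\ell2^{n+2}$. Then $2^n\ge K/(4\ell)\ge c\phi_vK$, and \eqref{poly} follows. If $K<4\ell$, then $\phi_vK\le C$, and \eqref{poly} follows from Theorem~\ref{thm:lower} for the tree with one vertex. The bound on $B(v,R)$ follows by taking $n=\lfloor R/\ell\rfloor$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:finite}]
For the upper bound, choose $C$ so that $\ell_+\ge\ell_\eps+1$, and let $A_1$ be the ball in the statement. Suppose that $A_1$ does not $\ell_\eps$-shield $\N_v$. Adding a root at $v$ to a violating tree gives an $\ell_+$-branching tree with all leaves outside $A_1$. By Lemma~\ref{lem:facts}(a), each of its root-to-leaf paths has at least $d_v(\ell_+)+1$ forks, which is impossible. Theorem~\ref{thm:upper} with $I=1$ therefore applies.

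The second term of the lower bound is Lemma~\ref{lem:facts}(b) with $b=2$. For the first term, take a breadth-first tree of $B(v,\ell_-)$. Replace each node that has $m$ children by a chain of $m$ forks followed by a leaf, all located at that node, and attach one child subtree to each fork. With no parallel forks, the yield is $|B(v,\ell_-)|$, and every downward path has at most $(\Delta+1)(\ell_-+1)$ vertices. Theorem~\ref{thm:lower} completes the proof.
\end{IEEEproof}

\end{document}
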